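\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{\bfseries A Short Proof of Information--Computation Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finer observation can raise the total risk of a finite pseudo-marginal
run. Xu (2026) gave a sufficient condition for this inversion and proved
that it occurs at every fixed particle count. We prove both theorems with
their original hypotheses and constants. The condition follows by
evaluating two covariance bounds at a random lag. The realization follows
from the fact that the larger of two retained match counts lies between
$1$ and $N$. This fact bounds every nontrivial eigenvalue on both sides,
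so one comparison controls the fine and the coarse chain. It replaces an
event-flow calculation, an operator-positivity theorem, a convexity
argument and a separate minorization argument.
\end{abstract}

\section{Introduction}

Finer data cannot increase the average posterior variance of an event.
They can increase the error of an answer computed from a short Monte Carlo
run. \citet{xu2026} calls this information--computation inversion and
establishes it for pseudo-marginal MCMC \citep{andrieu2009}. The result
has two parts. Theorem~1 of that paper is a sufficient condition for
general kernels. Theorem~2 shows that inversion occurs in an explicit
model at every particle count $N$. We prove both and keep their numbering.

Most of the work lies in the second theorem, whose original proof treats
the two channels by different methods. For the fine channel, it computes
the event flow as an expected minimum of binomial counts and bounds that
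expectation. It then uses positivity of the independence sampler
\citep{andrieu2015} and applies Jensen's inequality to a spectral measure.
For the coarse channel, it derives a minorization, forms the residual
kernel and proves an $L^2$ contraction. We keep only the diagonalization of
a finite reversible matrix. The inequality $1\leq\max(k,l)\leq N$, for
retained counts $k$ and $l$, then gives both bounds.

The tools are classical. Comparison of Dirichlet forms bounds the
eigenvalues of reversible chains \citep{diaconis1993}. The independence
sampler has a standard minorization \citep{mengersen1996}, and its
transition probabilities can be written through the larger of two
importance weights \citep{smith1996,wang2020}. Its finite-state spectrum
is known exactly \citep{liu1996}. Our eigenvalue interval could also be
deduced from that formula. Factor-$N$ comparisons limit the gain in
asymptotic variance from averaging $N$ likelihood estimates
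\citep{bornn2017,sherlock2017}. The termwise kernel comparison of
\citet{sherlock2017} is the closest precedent for our argument. The
contribution here is the reduction of Xu's realization theorem to one such
comparison. None of these results is assumed below.

Section~\ref{sec:risk} expresses finite-run risk through a random lag.
Section~\ref{sec:inversion} proves the two inversion theorems.
\citet{xu2026} also studies a second question, the allocation of coupled
updates at a price budget. The computer-assisted certificate for that
question, Theorem~3 there, is not reproved here.

\section{Total risk and stationary covariances}
\label{sec:risk}

\subsection{Posterior variance and computational error}

Let $H=h(\Theta)$ be the indicator of an event, $F$ a fine observation and
$C=T(F)$ a coarse one. For an outcome $y$ of $Y\in\{C,F\}$, let $p_y$ and
$v_y$ be the posterior mean and variance of $H$. The algorithm runs a
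Markov chain $(X_t)$ with kernel $P_y$. Its state contains a parameter
value, on which $h$ is evaluated. Its invariant law $\Pi_y$, the extended
posterior, has the posterior as parameter marginal. After $B$ transitions
the algorithm reports
\[
 A=\frac1B\sum_{t=1}^B H_t,\qquad H_t=h(X_t).
\]
Given $y$, the run is independent of $\Theta$. The total risk therefore
splits as
\begin{equation}\label{eq:risk}
 j_y:=\E\{(A-H)^2\mid y\}=v_y+e_y,\qquad e_y=\E\{(A-p_y)^2\mid y\}.
\end{equation}
The prior predictive averages are $J_Y=\E j_Y$ and $V_Y=\E v_Y$.

\subsection{The random lag}

Let $\Lambda$ be the distance between two independent uniform points of
$\{1,\ldots,B\}$. It equals $0$ with probability $1/B$, and equals
$n\in\{1,\ldots,B-1\}$ with probability $2(B-n)/B^2$. The two horizon
constants of \citet{xu2026} are its mean and its generating function:
\[
 c_B=\E\Lambda=\frac{B^2-1}{3B},\qquad
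 D_B(a)=\E a^\Lambda=\frac1B+\frac2{B^2}\sum_{n=1}^{B-1}(B-n)a^n.
\]
Start the chain from $\Pi_y$ and put $g=h-p_y$. Expanding the square in
$e_y$ gives
\begin{equation}\label{eq:lag}
 e_y=\E\,\sigma_y(\Lambda),\qquad
 \sigma_y(n)=\operatorname{Cov}(H_0,H_n)=\langle g,P_y^ng\rangle_{\Pi_y}.
\end{equation}

\section{Inversion under observation refinement}
\label{sec:inversion}

\subsection{A condition for general kernels}

The event flow is the stationary probability
$\mathfrak q_y=\Pr(H_0=1,H_1=0)$. The first theorem requires small flow in
the fine channel and contraction in the coarse channel. The kernels need
not be reversible.

\begin{theorem}[Xu's sufficient condition]\label{thm:general}
Run each channel for $B$ transitions from its extended posterior. Let $c$
be a coarse outcome with $v_c>0$, and define the relative information gain
$\gamma_c$ by $\E(v_F\mid C=c)=(1-\gamma_c)v_c$. Assume that
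$\mathfrak q_F\leq rv_F$ almost surely given $C=c$, and that $P_c$ has norm
at most $a_c\in[0,1)$ on the centered functions in $L^2(\Pi_c)$. With
$L_B=(1-c_Br)_+$ and $d_c=D_B(a_c)$,
\[
 \E(j_F\mid C=c)-j_c\geq v_c\{(1-\gamma_c)(1+L_B)-(1+d_c)\}.
\]
Hence refinement strictly increases both event information and total risk
when $L_B>d_c$ and $0<\gamma_c<(L_B-d_c)/(1+L_B)$.
\end{theorem}

\begin{proof}
A binary path from $1$ to $0$ contains a step from $1$ to $0$. A union
bound in the fine channel and Cauchy--Schwarz in the coarse channel give
\[
 \sigma_f(n)=v_f-\Pr(H_0=1,H_n=0)\geq v_f(1-nr),\qquad
 \sigma_c(n)\leq v_ca_c^n.
\]
Set $n=\Lambda$ and use \eqref{eq:lag} and $e_f\geq0$ to get
$e_f\geq v_fL_B$ and $e_c\leq v_cd_c$. Insert these bounds in
\eqref{eq:risk} and average over $f$ given $c$. The resulting margin is
$v_c\{L_B-d_c-\gamma_c(1+L_B)\}$.
\end{proof}

This proof condenses Xu's argument. Counting crossings in one direction
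removes the need to balance the two flows. The larger simplification
comes next.

\subsection{One comparison for both channels}

Let $\Theta$ have a finitely supported prior $\mu$. Fix an outcome $y$
with likelihood $L_\theta=\Pr(Y=y\mid\theta)$ and predictive probability
$m=m_y=\sum_\theta\mu(\theta)L_\theta>0$. The \emph{matching chain}
proposes $\theta'$ from the prior, simulates $N$ fresh independent
observations under $\theta'$, and counts the number $l$ that equal $y$.
Its likelihood estimate is $l/N$. From the retained state $(\theta,k)$,
with $1\leq k\leq N$, it accepts $(\theta',l)$ with probability
$\min(1,l/k)$. The proposal law and the extended posterior are
\[
 \eta(\theta,k)=\mu(\theta)\Pr\{\operatorname{Bin}(N,L_\theta)=k\},\qquad
 \Pi(\theta,k)=\frac{k\,\eta(\theta,k)}{Nm}.
\]
We work on the support of $\Pi$. For distinct states $x=(\theta,k)$ and
$x'=(\theta',l)$, the identity $\min(1,l/k)=l/\max(k,l)$ gives
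\begin{equation}\label{eq:kernel}
 P(x,x')=\frac{Nm}{\max(k,l)}\,\Pi(x').
\end{equation}

\begin{lemma}[Two-sided error bound]\label{lem:comparison}
A stationary run of the matching chain has $e_y\leq v_yD_B(1-m)$. If
$Nm\leq1$, it also has $e_y\geq v_yD_B(1-Nm)$.
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $\Pi(x)P(x,x')$ is symmetric. The centered functions
in $L^2(\Pi)$ therefore have an orthonormal basis of eigenfunctions
$\varphi_i$, with eigenvalues $\lambda_i\in[-1,1]$. Expanding squares shows
that
\begin{align*}
 1-\lambda_i&=\tfrac12\sum_{x\ne x'}\Pi(x)P(x,x')
              \{\varphi_i(x)-\varphi_i(x')\}^2,\\
 1&=\tfrac12\sum_{x\ne x'}\Pi(x)\Pi(x')\{\varphi_i(x)-\varphi_i(x')\}^2.
\end{align*}
Compare the sums term by term, using \eqref{eq:kernel} and
$1\leq\max(k,l)\leq N$. This gives
\begin{equation}\label{eq:spectrum}
 1-Nm\leq\lambda_i\leq1-m.
\end{equation}
Write $g=\sum_i\beta_i\varphi_i$. Then $\sum_i\beta_i^2=v_y$, and
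\eqref{eq:lag} reads $e_y=\sum_i\beta_i^2D_B(\lambda_i)$. The polynomial
$D_B$ is nondecreasing on $[0,1]$. On $[-1,0]$ it is at most $D_B(0)$,
because $\sum_{n=1}^{B-1}(B-n)a^n$ alternates with nonincreasing magnitudes
and starts with a nonpositive term. Both bounds now follow from
\eqref{eq:spectrum}.
\end{proof}

For $N=1$ the two bounds coincide, so both are attained.

\subsection{Inversion at every particle count}

In Xu's model, $\Theta$ is uniform on $\{-1,1\}$ and
$h(\theta)=\mathbf1\{\theta=1\}$. Given $\theta$, a latent variable $Z$
has density $(1+\theta\varepsilon z)/2$ on $[-1,1]$, with
$\varepsilon=4/5$. The coarse channel reports which half of $[-1,1]$
contains $Z$. The fine channel reports which of $2K$ equal cells contains
it, where $K\geq2$.

Marginally $Z$ is uniform, and $\Pr(\Theta=1\mid Z)=\frac12+\frac25Z$.
Each outcome $y$ is an interval, with midpoint $z_y=\E(Z\mid y)$. Thus
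\[
 m_c=\frac12,\qquad m_f=\frac1{2K},\qquad
 p_y=\frac12+\frac25z_y,\qquad v_y=\frac14-\frac4{25}z_y^2.
\]
The variables $z_C$, $z_F$ and $Z$ are distinct conditional expectations
of $Z$ on nested information. Hence
$\frac14=\E z_C^2<\E z_F^2<\E Z^2=\frac13$, and
\begin{equation}\label{eq:variances}
 \frac{59}{300}<V_F<V_C=\frac{21}{100}.
\end{equation}
In particular, the fine observation is strictly more informative.

\begin{theorem}[Xu's reversal for every $N$]\label{thm:reversal}
Let $N\geq1$ and $K=2N$, and run the matching chain for $B=10$ transitions
in each channel. If the chains start from their extended posteriors, then
\begin{align*}
 J_F-J_C>\delta
 &:=\frac{59}{300}\{1+D_{10}(3/4)\}-\frac{21}{100}\{1+D_{10}(1/2)\}\\
 &\phantom{:}=\frac{99024089}{3932160000}>0.02518.
\end{align*}
If instead the initial law at each outcome $y$ of either channel is within
total variation $1/40$ of $\Pi_y$, then
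$J_F-J_C>458483/1310720000>0.00034979$.
\end{theorem}

\begin{proof}
Here $Nm_f=1/4$ and $m_c=1/2$. Lemma~\ref{lem:comparison} and
\eqref{eq:risk} give
\[
 J_F\geq V_F\{1+D_{10}(3/4)\},\qquad J_C\leq V_C\{1+D_{10}(1/2)\}.
\]
By \eqref{eq:variances}, $J_F-J_C>\delta$.

For other initial laws we use Xu's bounded-loss argument. Since
$A\in[0,1]$, the loss $(A-p_y)^2$ lies in $[0,M_y]$, where
$M_y=(\frac12+\frac25|z_y|)^2$. Replacing $\Pi_y$ by an initial law $\nu$
with $\sup_S|\nu(S)-\Pi_y(S)|\leq1/40$ therefore moves $e_y$ by at most
$M_y/40$. Now $M_C=49/100$, and
$\E M_F\leq\E(\frac12+\frac25|Z|)^2=151/300$ because $z_F=\E(Z\mid F)$.
Hence $J_F-J_C>\delta-149/6000$. Supplementary
Section~\ref{supp:constants} writes out the arithmetic for the two
fractions.
\end{proof}

\section{Discussion}

Equation~\eqref{eq:kernel} explains the inversion. Off the diagonal, the
matching chain lies between two chains that redraw exactly from $\Pi$,
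with probabilities $m$ and $Nm$ when $Nm\leq1$. Refinement lowers the
predictive probability $m$. Once $Nm_f<m_c$, every nontrivial eigenvalue
of the fine chain exceeds every nontrivial eigenvalue of the coarse chain.
The information gain stays below $1/75$ at all resolutions, by
\eqref{eq:variances}.

The proof of Lemma~\ref{lem:comparison} does not use the fact that $h$ is
an indicator. It applies to any real functional and any finitely supported
prior. If $Nm_f\leq r\leq1$ and $m_c\geq s>0$ at all outcomes, stationary
matching chains satisfy
\[
 J_F-J_C\geq V_F\{1+D_B(1-r)\}-V_C\{1+D_B(1-s)\}
\]
at every horizon. The comparison does rely on the prior proposal and on
fresh counts. For local proposals or correlated auxiliary updates,
Theorem~\ref{thm:general} remains available.

\bigskip
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

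\section{Evaluation of the margins}
\label{supp:constants}

For $a\ne1$, summing the geometric series gives
\[
 D_B(a)=\frac{1+a}{B(1-a)}-\frac{2a(1-a^B)}{B^2(1-a)^2}.
\]
Thus $D_{10}(3/4)=\frac{23}{50}+\frac6{25}(3/4)^{10}$ and
$D_{10}(1/2)=\frac{13}{50}+\frac1{25}2^{-10}$. Over the common denominator
$3750\cdot2^{20}=3932160000$,
\begin{align*}
 \delta&=\frac{169}{7500}+\frac{59}{1250}\Bigl(\frac34\Bigr)^{10}
          -\frac{21}{2500}\,2^{-10}\\
 &=\frac{88604672+10451673-32256}{3932160000}
  =\frac{99024089}{3932160000},\\[4pt]
 \delta-\frac{149}{6000}
 &=\frac{99024089-97648640}{3932160000}=\frac{458483}{1310720000}.
\end{align*}

\end{document}
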